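# A Short Proof of the Bayesian Bootstrap Limit Theorem for Polynomial Classes with a Square-Integrable Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a permissible class of functions, possibly unbounded, that has a square-integrable envelope and whose graphs have polynomial discrimination. Zhang and Lin's theorem states that the Bayesian bootstrapped empirical process over such a class converges in distribution to a $P$-bridge, conditionally on almost every sample sequence. We give a short proof under the same hypotheses. One explicit Laplace transform yields both the Gaussian marginals and an inequality that bounds the expected modulus of continuity in terms of itself. The weights are never symmetrized, and no chaining lemma, Donsker theorem or multiplier theorem is invoked.

**Keywords:** Bayesian bootstrap; empirical process; conditional central limit theorem; modulus of continuity

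## 1 Introduction

Suppose that $X_1,X_2,\dots$ are independent observations from a law $P$ on $\mathbf R^d$. The bootstrap of Efron [1] gives multinomial weights to the first $n$ of them, and the Bayesian bootstrap of Rubin [2] gives them uniform Dirichlet weights. Lo [3] justifies Rubin's method for distribution functions on the line, and Zhang and Cheng [4] treat bounded classes of functions. Zhang and Lin [5] allow unbounded classes, provided that they are permissible, have a square-integrable envelope, and have graphs with polynomial discrimination. How much empirical process theory does their theorem need? We show that two basic facts from Chapter II of Pollard [6] suffice: the covering bound for polynomial classes and the uniform strong law. Both are also used in [5].

We know of three earlier routes to the theorem.

- Zhang and Lin [5] symmetrize the Dirichlet weights and apply the chaining lemma in a metric that depends on the weights. Controlling this metric takes a weighted uniform strong law from Zhang [7]. The marginals come from [3].
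- Præstgaard and Wellner [8] prove a more general theorem, for Donsker classes and exchangeable weights. For Rubin's weights one can also use the almost sure multiplier theorem of Ledoux and Talagrand [9] (see [10, Section 2.9]). These deductions are brief, but they rest on two substantial results, the Donsker theorem for the class and its transfer to almost every sample.
- One can fix the sample and apply a functional central limit theorem for triangular arrays, such as Theorem 10.6 of Pollard [11]; compare Kosorok [12]. Symmetrization and chaining in a weight-dependent metric then take place inside the proof of that theorem.

Our proof also fixes the sample, but uses no metric that depends on the weights. The purpose of symmetrization is to produce sub-Gaussian increments. For a polynomial class, sub-exponential increments are enough, and exponential weights already have them in $L^2(P_n)$. A single net then gives
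$$w(9u)\le 2w(u)+C\sqrt u$$
for the expected modulus of continuity $w$. The number $M=\sup_u w(u)/\sqrt u$ is finite because the sample is finite. Hence $3M\le 2M+C$, so $M\le C$, which is the required equicontinuity estimate.

The individual devices have precedents. Representation (3) below is standard. Ray and van der Vaart [13] use it to study marginal limits and, under a stronger moment condition, their Laplace transforms. Working conditionally in $L^2(P_n)$ is usual for Gaussian multipliers, as in Chernozhukov, Chetverikov and Kato [14]. On the line, Hjort [15] obtains tightness directly from conditional moments of increments. Up to its constant, our Lemma 2 is a case of Dudley's entropy bound [16] in its Orlicz-norm form (see [10, Section 2.2]). We prove it by taking one link of the classical chain and absorbing the remainder, as one does when estimating an operator norm on a net. Our contribution is the short proof that results from combining these devices.

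Section 2 states the theorems, and Section 3 proves them.

## 2 Main results

Let $\boldsymbol X=(X_1,X_2,\dots)$, and let $y_1,y_2,\dots$ be independent standard exponential variables, independent of $\boldsymbol X$. Conditioning on $\boldsymbol X$ amounts to holding the sample fixed and integrating over the $y_i$. We write $\mathrm E_y$ for this integral. Put $\bar y_n=n^{-1}\sum_{i\le n}y_i$ and $V_i=y_i/(n\bar y_n)$. As is well known, $(V_1,\dots,V_n)$ is uniform on the simplex and independent of $\bar y_n$.

For a probability measure $Q$, write $Qf=\int f\,\mathrm dQ$ and $\|f\|_Q=(Qf^2)^{1/2}$. Let $\mathscr F$ be a nonempty class of real Borel functions on $\mathbf R^d$, and set
$$P_nf=\frac1n\sum_{i=1}^nf(X_i),\qquad P_{n,v}f=\sum_{i=1}^nV_if(X_i).$$

**Definition 1** The Bayesian bootstrapped empirical process is $D_{n,v}f=\sqrt n\,(P_{n,v}f-P_nf)$, $f\in\mathscr F$.

The two conditions are those of [5].

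**Condition 1** There is a real measurable $F>0$ with $PF^2<\infty$ and $|f|\le F$ for all $f\in\mathscr F$. Moreover, $\mathscr F$ is permissible: it has a jointly measurable parametrization by an analytic subset of a compact metric space [6, Appendix C].

**Condition 2** The graphs $\{(x,t):0\le t\le f(x)\text{ or }f(x)\le t\le0\}$, $f\in\mathscr F$, have polynomial discrimination: for some polynomial $p$, they pick out at most $p(k)$ subsets from any $k$ points.

Let $\mathscr X$ be the space of bounded real functions on $\mathscr F$, with the uniform norm. Let $C(\mathscr F,P)$ be the subspace of functions that are uniformly continuous for $\|\cdot\|_P$. A $P$-bridge $B_P$ is a centred Gaussian process with covariance $P(fg)-Pf\,Pg$ and paths in $C(\mathscr F,P)$. For $U\in\mathscr X$, put
$$[\delta]=\{(f,g)\in\mathscr F^2:\|f-g\|_P\le\delta\},\qquad \omega_\delta(U)=\min\Big\{1,\ \sup_{[\delta]}|Uf-Ug|\Big\}.$$

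Call $\mathscr F$ pointwise bounded if $\sup_{\mathscr F}|f(x)|<\infty$ for every $x$. For such a class and a fixed sample, $D_{n,v}$ is a continuous $\mathscr X$-valued function of $(y_1,\dots,y_n)$, hence a Borel random element. The symbol $\xrightarrow{\mathrm d}$ means convergence of the expectations of all bounded continuous functions.

**Theorem 1** Let $\mathscr F$ be pointwise bounded and a totally bounded subset of $L^2(P)$. Suppose that, for almost all $\boldsymbol X$,
$$\gamma(\delta):=\limsup_{n\to\infty}\mathrm E_y\,\omega_\delta(D_{n,v})\longrightarrow0\qquad\text{as }\delta\downarrow0. \tag{1}$$
Then a tight $P$-bridge $B_P$ exists, and $D_{n,v}\xrightarrow{\mathrm d}B_P$ conditionally on almost every $\boldsymbol X$.

The equicontinuity hypothesis of Theorem 1 in [5], taken with $\varepsilon=\eta=1/k$ for $k=1,2,\dots$, implies (1). So that criterion is included here. The next statement is the main theorem of [5].

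**Theorem 2** Under Conditions 1 and 2, a tight $P$-bridge $B_P$ exists and, conditionally on almost every $\boldsymbol X$,
$$1)\ \ D_{n,v}\xrightarrow{\mathrm d}B_P\ \text{ in }\mathscr X;\qquad\quad 2)\ \ \sup_{\mathscr F}|D_{n,v}f|\xrightarrow{\mathrm d}\sup_{\mathscr F}|B_Pf|.$$

## 3 Proofs of the main results and lemmas

Write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms on $\mathbf R^n$. Define
$$\xi=(y_i-1)_{i\le n},\qquad a_n(f)=n^{-1/2}\big(f(X_i)-P_nf\big)_{i\le n}.$$
The map $a_n$ is linear, and
$$|a_n(f)|^2=P_nf^2-(P_nf)^2\le\|f\|_{P_n}^2. \tag{2}$$
The $V_i$ sum to one and the coordinates of $a_n(f)$ sum to zero, so
$$\bar y_n\,D_{n,v}f=\langle\xi,a_n(f)\rangle. \tag{3}$$
For $|t|\le1/2$ we have $\ln\mathrm E_y e^{t(y_1-1)}=-t-\ln(1-t)=\sum_{k\ge2}t^k/k$, which differs from $t^2/2$ by at most $|t|^3$. By independence,
$$\Big|\ln\mathrm E_y e^{\langle\xi,a\rangle}-\tfrac12|a|^2\Big|\le|a|_\infty|a|^2\qquad\text{whenever }|a|_\infty\le\tfrac12. \tag{4}$$

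A $u$-net of a set is a subset that comes within distance $u$ of each of its points. Let $N_j(u,Q,\mathscr F)$ be the least size of a $u$-net of $\mathscr F$ in $L^j(Q)$. The two facts that we quote from empirical process theory are the following.

**(A)** [6, Lemma II.36] If $\mathscr F$ satisfies Condition 2 and has envelope $F>0$, there are constants $A,W$ such that $N_2(\varepsilon\|F\|_Q,Q,\mathscr F)\le A\varepsilon^{-W}$ for all $0<\varepsilon\le1$ and all probability measures $Q$ with $QF^2<\infty$. (Requiring the net to lie in $\mathscr F$ affects only $A$.)

**(B)** [6, Theorem II.24] If $\mathscr H$ is a permissible class with a $P$-integrable envelope, and $n^{-1}\ln N_1(\varepsilon,P_n,\mathscr H)\to0$ in probability for each $\varepsilon>0$, then $\sup_{\mathscr H}|P_nh-Ph|\to0$ almost surely.

Neither fact involves the weights. The first lemma puts them in the form we need.

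**Lemma 1** Under Conditions 1 and 2, there is a constant $K$ such that
$$\ln N_2(u,Q,\mathscr F)\le K\sqrt{\|F\|_Q/u} \tag{5}$$
for all $u>0$ and all probability measures $Q$ with $QF^2<\infty$. Moreover,
$$\Delta_n:=\sup_{f,g\in\mathscr F}\big|P_n(f-g)^2-P(f-g)^2\big|\to0\quad\text{almost surely}. \tag{6}$$

**Proof** Put $\varepsilon=u/\|F\|_Q$. The covering number is at most $A\varepsilon^{-W}$ for $\varepsilon\le1$, at most $A$ for $1\le\varepsilon\le2$, and equal to $1$ for $\varepsilon\ge2$. Since $\sqrt\varepsilon\ln(1/\varepsilon)$ is bounded on $(0,1]$, (5) follows.

The class $\mathscr H=\{(f-g)^2:f,g\in\mathscr F\}$ has envelope $4F^2$. It is permissible, being parametrized by pairs of parameters of $\mathscr F$. By the Cauchy–Schwarz inequality, for $f,g,f',g'\in\mathscr F$,
$$P_n\big|(f-g)^2-(f'-g')^2\big|\le4\|F\|_{P_n}\big(\|f-f'\|_{P_n}+\|g-g'\|_{P_n}\big).$$
Thus (5), with $u=\varepsilon/(8\|F\|_{P_n})$, gives $\ln N_1(\varepsilon,P_n,\mathscr H)\le2K\|F\|_{P_n}\sqrt{8/\varepsilon}$. The right side has a finite almost sure limit, so (B) applies. ∎

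The second lemma is the main step.

**Lemma 2** Suppose that, for every $u>0$, the nonempty set $T\subset\mathbf R^n$ has a Euclidean $u$-net with at most $\exp(L/\sqrt u)$ points. Then, for all $r>0$,
$$w(r):=\mathrm E_y\sup_{s,t\in T,\ |s-t|\le r}\langle\xi,s-t\rangle\le66L\sqrt r .$$

**Proof** Let $b_1,\dots,b_m$ be vectors of length at most $r$. Jensen's inequality and (4) give
$$\mathrm E_y\max_j\langle\xi,b_j\rangle\le2r\ln\sum_j\mathrm E_y e^{\langle\xi,b_j\rangle/(2r)}\le2r\big(\ln m+\tfrac14\big).$$
The left side vanishes when $m=1$, and $\ln2>1/2$. So for every $m$,
$$\mathrm E_y\max_j\langle\xi,b_j\rangle\le3r\ln m. \tag{7}$$

Fix $u>0$ and a $u$-net as in the hypothesis. For $s\in T$, let $s'$ be a nearest point of the net. If $s,t\in T$ and $|s-t|\le9u$, write
$$s-t=(s-s')+(s'-t')+(t'-t).$$
The two outer terms are differences of points of $T$ and have length at most $u$. The middle term has length at most $11u$ and takes at most $\exp(2L/\sqrt u)$ values. By (7),
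$$w(9u)\le2w(u)+66L\sqrt u. \tag{8}$$

The set $T$ is bounded, and $w(u)\le\min\{u,\operatorname{diam}T\}\,\mathrm E_y|\xi|$. Hence $M=\sup_{u>0}w(u)/\sqrt u$ is finite. Dividing (8) by $\sqrt u$ and taking the supremum over $u$ gives $3M\le2M+66L$. ∎

**Lemma 3** Let $f_1,\dots,f_m\in L^2(P)$. Conditionally on almost every $\boldsymbol X$, the vector $(D_{n,v}f_j)_{j\le m}$ converges in distribution to the centred normal law with covariances $P(f_jf_k)-Pf_j\,Pf_k$.

**Proof** Fix a sample for which the strong law holds for all $f_j$ and $f_jf_k$. Let $h$ be any linear combination of the $f_j$. By (2), $|a_n(h)|^2\to\sigma^2:=Ph^2-(Ph)^2$. Convergence of $P_nh^2$ forces $h(X_n)^2/n\to0$, and therefore
$$|a_n(h)|_\infty\le2n^{-1/2}\max_{i\le n}|h(X_i)|\to0.$$
By (4), $\mathrm E_y e^{t\langle\xi,a_n(h)\rangle}\to e^{t^2\sigma^2/2}$ for every real $t$. Hence $\langle\xi,a_n(h)\rangle\xrightarrow{\mathrm d}\mathrm N(0,\sigma^2)$. Since $\bar y_n\to1$ almost surely, (3) gives the same limit for $D_{n,v}h$. The Cramér–Wold device completes the proof. ∎

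**Proof of Theorem 1** This is the usual finite approximation argument (compare [6, Theorem VII.21]). Choose a countable $\|\cdot\|_P$-dense subset $\mathscr F_0$ of $\mathscr F$. Fix a sample for which (1) holds and the conclusion of Lemma 3 holds for every finite subset of $\mathscr F_0$. Almost every sample qualifies.

The existence of $B_P$ is a standing assumption in [5], but it can be deduced as follows. Let $B$ be a centred Gaussian process on $\mathscr F_0$ with the required covariance. Lemma 3 on finite subsets, followed by monotone convergence, gives $\mathrm E\,\omega_\delta(B)\le\gamma(\delta)$, where the modulus is taken over $\mathscr F_0$. So almost every path of $B$ is uniformly continuous, and its continuous extension to $\mathscr F$ defines a $P$-bridge $B_P$. By total boundedness, $C(\mathscr F,P)$ is a separable Banach space, and $B_P$ is a tight Borel element of it.

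Given $\delta>0$, choose a map $\pi:\mathscr F\to\mathscr F_0$ with finite range such that $\|f-\pi f\|_P\le\delta$ for all $f$. Let $\varphi:\mathscr X\to[0,1]$ be $1$-Lipschitz. Then $|\varphi(U)-\varphi(U\circ\pi)|\le\omega_\delta(U)$ for all $U$, and Lemma 3 gives $\mathrm E_y\varphi(D_{n,v}\circ\pi)\to\mathrm E\varphi(B_P\circ\pi)$. Consequently,
$$\limsup_{n\to\infty}\big|\mathrm E_y\varphi(D_{n,v})-\mathrm E\varphi(B_P)\big|\le\gamma(\delta)+\mathrm E\,\omega_\delta(B_P).$$
The right side tends to zero with $\delta$. Since bounded Lipschitz functions determine convergence in distribution, the theorem follows. ∎

**Proof of Theorem 2** The class is pointwise bounded by $F$, and it is totally bounded by (5) with $Q=P$. It remains to check (1).

By (2) and (5), the set $T=\{a_n(f):f\in\mathscr F\}$ satisfies the hypothesis of Lemma 2 with $L=K(P_nF^2)^{1/4}$. If $(f,g)\in[\delta]$, then $|a_n(f)-a_n(g)|^2\le\delta^2+\Delta_n$. Recall that $\bar y_n$ has mean one and is independent of $(V_1,\dots,V_n)$. Therefore (3), the symmetry of $[\delta]$ and Lemma 2 give, for every sample and every $n$,
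$$\mathrm E_y\sup_{[\delta]}|D_{n,v}(f-g)|=\mathrm E_y\sup_{[\delta]}\langle\xi,a_n(f)-a_n(g)\rangle\le66K\,(P_nF^2)^{1/4}(\delta^2+\Delta_n)^{1/4}.$$
For almost all samples, $P_nF^2\to PF^2$ by the strong law and $\Delta_n\to0$ by (6). For these samples,
$$\gamma(\delta)\le66K\,(PF^2)^{1/4}\sqrt\delta\qquad\text{for all }\delta>0.$$
Thus (1) holds, and Theorem 1 gives the existence of $B_P$ and assertion 1). Assertion 2) follows because the norm is continuous on $\mathscr X$. ∎
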